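# Exponential Convergence of Testing Error: Stochastic Gradient Methods Can Be Polynomially Slower than Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under low-noise conditions, kernel ridge regression and least-squares stochastic gradient descent (SGD) both have an excess classification error that decays as $e^{-\mathcal En}$. We compare their exponents $\mathcal E$ on the same problem, in terms of the condition number $\kappa=R^2/\lambda$. We construct a problem with deterministic labels, in dimension $O(\log\kappa)$, on which the exponent of ridge regression is at least a universal constant. On this problem SGD has exponent $O(\kappa^{-3/2}\log^3\kappa)$, for every deterministic choice of stable step-sizes, averaging weights and regularization. The power $3/2$ is exact: on every problem, tail-averaged SGD with a small step-size matches the exponent of ridge regression, up to a constant, until that exponent reaches order $\kappa^{-3/2}$. With the usual step-size of order $1/R^2$, the exponent on our example falls to $\kappa^{-2}$, up to logarithms.

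## 1. Introduction

A classical argument for SGD is that one pass over the data is asymptotically as good as exact minimization of the empirical risk. With suitable step-sizes, the averaged iterate has the same Gaussian limit as the minimizer (Polyak and Juditsky, 1992). The two methods then need asymptotically the same number of observations to reach a small testing *loss*.

Pillaud-Vivien, Rudi and Bach (2018) made a similar case for the testing *error*. Regularized empirical risk minimizers were known to approach the Bayes error exponentially fast under a strong margin condition (Koltchinskii and Beznosova, 2005). They showed that tail-averaged SGD does so too. Their exponent for SGD is of order $\delta^2/\kappa^2$, where $\delta$ is the margin and a sup-norm approximation term is treated as a constant. Their exponent for ridge regression is of order $\delta^2/\kappa^4$. These are worst-case guarantees, and they leave open whether SGD keeps up with ridge regression on a given problem.

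The question has a direct meaning, because the number of observations needed for a small excess error is inversely proportional to the exponent. The central limit theorem does not answer it, since errors come from exponentially rare samples. Ridge regression fails only if the *empirical distribution* is atypical. SGD can also fail because the observations arrive in an atypical *order*. We determine how much this second kind of failure can cost.

Section 2 fixes the setting. Section 3 builds the example and discusses earlier work. Section 4 contains the results on the SGD recursion, which Section 5 converts into error exponents. Longer proofs are in the Appendix.

**Main contributions.** (a) Theorem 2 gives a problem on which no tuning of SGD comes within a factor $\kappa^{3/2}/\log^3\kappa$ of the exponent of ridge regression, up to a constant. (b) Theorem 3 and Corollary 1 show that the power $3/2$ is optimal. (c) Theorem 4 finds the exponent on the example for every constant step-size, up to logarithms. In particular, the order $\kappa^{-2}$ of Pillaud-Vivien et al. cannot be improved at their recommended step-size, even on a problem that ridge regression solves with $O(\log\kappa)$ observations.

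## 2. Problem Set-up

The letters $c,C$ denote positive universal constants, which may change from line to line.

### 2.1 Assumptions

Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ and $g_*(x)=\mathbb E(y|x)$. Write $\mathcal R(g)=\rho(\operatorname{sign}g(x)\ne y)$ and $\mathcal R^*=\mathcal R(g_*)$. Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K$ and norm $\|\cdot\|$, and let $g_\lambda$ minimize $\mathbb E(y-g(x))^2+\lambda\|g\|^2$. We use the four assumptions of Pillaud-Vivien et al. (2018).

- **(A1)** $|g_*(x)|\ge\delta$ almost surely, with $\delta\in(0,1]$.
- **(A2)** $\mathcal H$ is separable and $K(x,x)\le R^2$ for all $x$.
- **(A3)** The observations $(x_k,y_k)$ are i.i.d. with law $\rho$.
- **(A4)** $\operatorname{sign}(g_*(x))\,g_\lambda(x)\ge\delta/2$ almost surely.

A *problem* is a triple $(\rho,K,\lambda)$ satisfying them, with $\kappa:=R^2/\lambda\ge1$. As in that paper, $g_*$ need not belong to $\mathcal H$.

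### 2.2 Ridge regression and SGD

The ridge estimator $\widehat g_\lambda$ minimizes $\frac1n\sum_k(y_k-g(x_k))^2+\lambda\|g\|^2$.

An *SGD scheme* with $n$ steps consists of a regularization $\mu\ge0$, step-sizes $\gamma_k\in[0,(R^2+\mu)^{-1}]$ and weights $\alpha_k\ge0$. It computes
$$g_0=0,\qquad g_k=g_{k-1}-\gamma_k\big[(g_{k-1}(x_k)-y_k)K_{x_k}+\mu g_{k-1}\big],$$
and returns $\bar g=\sum_{k=0}^n\alpha_kg_k$. These parameters are deterministic, but they may depend on $n$ and on $\rho$. The definition covers last iterates, weighted averages, early stopping and unregularized recursions.

*Tail-averaged SGD* is the scheme with $\mu=\lambda$ and $\gamma_k=\gamma>0$ that returns the mean $\bar g_n^{\rm tail}$ of $g_{\lfloor n/2\rfloor},\dots,g_n$.

### 2.3 From changes of measure to error exponents

The *error exponent* of a sequence of estimators is
$$\mathcal E(\widehat g)=\liminf_{n\to\infty}-\frac1n\log\mathbb E\big[\mathcal R(\widehat g_n)-\mathcal R^*\big].$$

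We bound exponents from above by changing the law of the sample, in the manner of Bahadur (1960). A law $\mathbb Q$ on samples has *cost at most* $\chi^2$ if the conditional law of each observation, given the earlier ones, has a density $1+f$ with respect to $\rho$ with $\int f^2d\rho\le\chi^2$.

**Lemma 1.** *If $\mathbb Q$ has cost at most $\chi^2$, then $\mathbb P(E)\ge\mathbb Q(E)^2e^{-n\chi^2}$ for every event $E$, where $\mathbb P=\rho^{\otimes n}$.*

*Proof.* Successive conditioning gives $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le(1+\chi^2)^n$. Apply Cauchy–Schwarz. ∎

## 3. A Concrete Example and Related Work

### 3.1 The distribution

In all statements about the example, $\kappa$ exceeds a universal constant, which we have not tried to make small. Set
$$\lambda=\frac3\kappa,\qquad p=10^{-4},\qquad m=\lceil20\log\kappa\rceil,\qquad\tau=16m\sqrt{\lambda/p},\qquad q=\frac{p\tau^2}2 .$$
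Then $\tau$ is of order $\kappa^{-1/2}\log\kappa$, and $q=128m^2\lambda$.

We use the linear kernel on $\mathbb R^4\oplus F$. The space $\mathbb R^4$ has orthonormal basis $e_0,\dots,e_3$, and we write $g[i]=\langle g,e_i\rangle$. The space $F$ has orthonormal basis $f_{\pm1},\dots,f_{\pm2m}$. For $1\le j\le 2m$ define
$$\psi_{\pm j}=\frac{\tau}{8\sqrt m}(f_{\pm1}+\dots+f_{\pm j}),\qquad a=\frac4\tau(\psi_m-\psi_{-m}),\qquad b=\frac4\tau(\psi_{2m}-\psi_{-2m}).$$
Thus $\|a\|^2=\langle a,b\rangle=1/2$, $\|b\|=1$ and $\|\psi_j\|^2\le\tau^2/32$.

Let $\pi$ be the following distribution, uniform within each group.

| Group | Points | Total mass |
|---|---|---|
| 1 | $e_0$ | $1/2-2p-3q$ |
| 2 | $\tau e_1$ | $1/2$ |
| 3 | $\tau e_2$ | $p$ |
| 4 | $\psi_{\pm1},\dots,\psi_{\pm2m}$ | $p$ |
| 5 | $4\tau e_1\pm e_0$ | $q$ |
| 6 | $e_2\pm a$ | $q$ |
| 7 | $e_0\pm e_3\pm b$ (four points) | $q$ |

Draw $z\sim\pi$ and an independent uniform sign $y$, and set $x=yz$. Then (A2) holds with $R^2=3$, and both algorithms depend on the data only through $z_k=y_kx_k$. If $\langle g,z\rangle>0$ on the support of $\pi$, then $\mathcal R(g)=0$. If $\langle g,z\rangle\le0$ for some $z$ in groups 5–7, then $\mathcal R(g)\ge q/8$.

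The covariance $\Sigma=\mathbb Ezz^\top$ is block diagonal with respect to $e_0,e_1,e_2,e_3,F$. With $M=\mathbb Ez$, direct computation gives
$$\begin{gathered}0.49\le M[0]\le\Sigma_{00}\le\tfrac12,\qquad 0\le M[1]\le\tau,\qquad\Sigma_{11}\ge\tau^2/2,\\ \tau M[2]=(2+\tau)q,\qquad\Sigma_{22}=3q,\qquad M[3]=0,\qquad\Sigma_{33}=q,\qquad q\,bb^\top\preccurlyeq\Sigma_F\preccurlyeq2qI.\end{gathered}\tag{1}$$
The reflection $f_j\mapsto f_{-j}$ commutes with $\Sigma_F$. Under it, the $F$-component of $M$ is even, while $a$ and $b$ are odd. Hence $g_\lambda=(\Sigma+\lambda I)^{-1}M$ satisfies
$$g_\lambda[0]\le1,\qquad\tfrac12\le\tau g_\lambda[2]\le1,\qquad g_\lambda[3]=\langle g_\lambda,b\rangle=0.\tag{2}$$

**Proposition 1 (Ridge regression on the example).** *The example satisfies (A1)–(A4) with $\delta=1$ and $\mathcal R^*=0$. For all $n\ge1$, we have $\mathbb E\,\mathcal R(\widehat g_\lambda)\le\kappa^{14}e^{-cn}$.*

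The proof is in Appendix A. The parts of the construction play the following roles.

- The coordinate $g[2]$ is a *source* of size $1/\tau$. The coordinate $g[3]$ is a *sink*, and group 7 is misclassified once $|g[3]|$ exceeds $g[0]\approx1$.
- The source can reach the sink only through $a$ and $b$. The vectors $\psi_j$ are features of a Brownian kernel, and the observations between positions $m$ and $2m$ screen $a$ from $b$, as in kriging (Stein, 2002). For ridge regression, the transmission is exponentially small in $m$.
- Screening takes time to act. Over short periods, gradient steps see only the Euclidean product $\langle a,b\rangle=1/2$.
- Groups 2 and 5 penalize early stopping and heavy regularization.

### 3.2 Related work

Exponential rates under (A1) go back to Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007). The result of Pillaud-Vivien et al. (2018) was extended to other losses by Nitanda and Suzuki (2019) and to random features by Yashima et al. (2021). Cabannes et al. (2021) treat structured prediction through pointwise deviations, a route we also take. These are upper bounds on the error. Minimax lower bounds, such as those of Kerkyacharian et al. (2014), apply to all classifiers and so do not separate two of them.

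Zou et al. (2021) and Wu et al. (2025) compare SGD and ridge regression problem by problem, for the square loss at finite sample sizes. Jain et al. (2018) show that misspecification can force smaller step-sizes on averaged SGD. The gap they identify vanishes with the step-size, whereas ours persists for every schedule.

Bajović et al. (2023) study large deviations of the last iterate. Van Parys (2026) finds a schedule with the optimal worst-case failure exponent for nonsmooth convex objectives. Mou et al. (2020) and Durmus et al. (2022) prove deviation bounds for averaged linear stochastic approximation whose leading term is the asymptotic variance. We know of no earlier lower bound that separates the exponents of SGD and of exact minimization over all schedules, and of no earlier identification of the scale $\kappa^{-3/2}$.

## 4. Stochastic Gradient Descent

### 4.1 The noisy recursion and its energy

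Consider tail-averaged SGD on an arbitrary problem. Put
$$\eta_k=g_k-g_\lambda,\qquad H_k=K_{x_k}\otimes K_{x_k}+\lambda I,\qquad\varepsilon_k=(y_k-g_\lambda(x_k))K_{x_k}-\lambda g_\lambda,$$
and let $H=\mathbb EH_k$ and $\|\eta\|_H^2=\langle\eta,H\eta\rangle$. Then $\eta_k=(I-\gamma H_k)\eta_{k-1}+\gamma\varepsilon_k$ and $\mathbb E\varepsilon_k=0$. Comparing the objective at $g_\lambda$ and at $0$ gives $\|g_\lambda\|\le\lambda^{-1/2}$ and $\mathbb E\|\varepsilon_k\|^2\le R^2$.

**Lemma 2.** *For every sequence of observations, $\|g_k\|\le\lambda^{-1/2}$ and $\|\eta_k\|^2-\|\eta_{k-1}\|^2\le\gamma U_k$, where*
$$U_k=2\langle\eta_{k-1},\varepsilon_k\rangle+3\gamma\|\varepsilon_k\|^2-\tfrac12\langle\eta_{k-1},H_k\eta_{k-1}\rangle .$$
*In particular, every sum of consecutive $U_k$ is at least $-4/(\gamma\lambda)$.*

### 4.2 Deviations of tail-averaged SGD

Let $V(x)=\mathbb E\langle H^{-1}K_x,\varepsilon_1\rangle^2\le\kappa^2$. This is the asymptotic variance of *ridge regression* at $x$.

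**Theorem 1.** *Under (A2) and (A3), for all $x\in\mathcal X$, $t>0$ and $n\ge1$,*
$$\mathbb P\big(|\bar g_n^{\rm tail}(x)-g_\lambda(x)|\ge t\big)\le2\exp\left(\frac1{\gamma R^2}-\frac n{512}\min\Big\{\frac{t^2}{V(x)+\gamma R^2\kappa^2},\ \frac t{\kappa^{3/2}}\Big\}\right).$$

Lemma 2 and Theorem 1 are proved in Appendix B. The bound has two terms besides the variance of ridge regression, namely $\kappa^{3/2}$ and $\gamma R^2\kappa^2$. The next two propositions show that each corresponds to an actual failure of SGD.

### 4.3 SGD on modulated data

In both propositions, $\mathcal R$ remains the error under the original distribution of Section 3.1.

**Proposition 2.** *On the example, for every SGD scheme with $n$ steps there is a law $\mathbb Q$ of cost at most $C\tau^3$ such that $\mathbb Q(\mathcal R(\bar g)\ge q/8)\ge1/(80n)$.*

**Proposition 3.** *On the example, let $\tau\le\gamma\le(3+\lambda)^{-1}$. For all large $n$ there is a law $\mathbb Q$ of cost at most $C\tau^4/\gamma$ such that $\mathbb Q(\mathcal R(\bar g_n^{\rm tail})\ge q/8)\ge\sqrt{\lambda/2}$.*

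The proofs are in Appendices C and D. Their ideas are as follows.

- For Proposition 2, a hidden sign unbalances groups 6 and 7 by a relative amount $\pm\theta$, and it flips faster than screening can act. Each observation still has marginal law $\pi$. Group 6 creates an oscillation of size $\theta/\tau$ in $F$, and group 7 converts it into a displacement $\theta^2/\tau$ of the sink. Taking $\theta^2$ of order $\tau$ gives a cost $q\theta^2$ of order $\tau^3$.
- Markovian data are known to bias constant-step SGD (Nagaraj et al., 2020). Here such a bias appears as a large deviation of independent data. The hidden sign runs on the clock $\sum_k\gamma_k$, so changing the step-sizes does not remove it.
- For Proposition 3, SGD produces its own oscillation, of size $\sqrt\gamma/\tau$. Only the conversion has to be paid for, and $\theta$ of order $\tau/\sqrt\gamma$ suffices.

## 5. Exponents of the Classification Error

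### 5.1 SGD with arbitrary step-sizes and averaging

**Theorem 2.** *For every sufficiently large $\kappa$, there is a problem with $\delta=1$ and a linear kernel in dimension $O(\log\kappa)$ such that, for all $n\ge1$,*
$$\mathbb E[\mathcal R(\widehat g_\lambda)-\mathcal R^*]\le\kappa^{14}e^{-cn},$$
*while every SGD scheme with $n$ steps satisfies*
$$\mathbb E[\mathcal R(\bar g)-\mathcal R^*]\ge\frac1{\kappa n^2}\exp\Big(-\frac{C\log^3\kappa}{\kappa^{3/2}}\,n\Big).$$

*Proof.* The first bound is Proposition 1. By Lemma 1 and Proposition 2,
$$\mathbb E\,\mathcal R(\bar g)\ge\tfrac q8(80n)^{-2}e^{-C\tau^3n}.$$
Finally, $q=384m^2/\kappa\ge51200/\kappa$ and $\tau\le C\kappa^{-1/2}\log\kappa$. ∎

Two consequences are worth noting.

- For a target error $\epsilon\le\kappa^{-8}$, ridge regression needs $O(\log(1/\epsilon))$ observations. Every SGD scheme needs at least $c\,\kappa^{3/2}(\log\kappa)^{-3}\log(1/\epsilon)$.
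- The factor multiplies $\log(1/\epsilon)$ for arbitrarily small $\epsilon$. It therefore remains after the initial condition has been forgotten, including for schedules with the same Gaussian limit as ridge regression.

### 5.2 Tail-averaged SGD with constant step-size

**Theorem 3.** *On every problem, and for every $0<\gamma\le(R^2+\lambda)^{-1}$,*
$$\mathcal E(\bar g^{\rm tail})\ge c\min\Big\{\mathcal E(\widehat g_\lambda),\ \frac\delta{\kappa^{3/2}},\ \frac{\delta^2}{\gamma R^2\kappa^2}\Big\}.$$

The proof is in Appendix E. When $\gamma R^2\le\delta/\sqrt\kappa$, the third term can be dropped. On the example, the bound is tight for all step-sizes.

**Theorem 4.** *On the problem of Theorem 2, for every $0<\gamma\le(R^2+\lambda)^{-1}$,*
$$c\min\Big\{\frac1{\kappa^{3/2}},\frac1{\gamma R^2\kappa^2}\Big\}\le\mathcal E(\bar g^{\rm tail})\le C\log^4\kappa\,\min\Big\{\frac1{\kappa^{3/2}},\frac1{\gamma R^2\kappa^2}\Big\}.$$

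*Proof.* The left inequality follows from Theorem 3 and Proposition 1. Proposition 2 and Lemma 1 give $\mathcal E(\bar g^{\rm tail})\le C\tau^3$, which is at most $C\tau^4/\gamma$ when $\gamma<\tau$. When $\gamma\ge\tau$, the bound $C\tau^4/\gamma$ follows from Proposition 3 and Lemma 1. ∎

Pillaud-Vivien et al. (2018, Section 5.2) recommend a large step-size, because it shortens the initial phase and their exponent does not depend on it. Theorem 4 shows that this choice can cost a further factor $\sqrt\kappa$ in the true exponent, up to logarithms.

**Corollary 1 (Worst-case efficiency of SGD).** *For all sufficiently large $\kappa$,*
$$\frac c{\kappa^{3/2}}\le\inf_{\rm problems}\ \sup_{\rm schemes}\ \frac{\mathcal E(\bar g)}{\min\{1,\mathcal E(\widehat g_\lambda)\}}\le\frac{C\log^3\kappa}{\kappa^{3/2}} .$$
*The infimum is over problems with $\delta=1$ and condition number $\kappa$. The supremum is over sequences of SGD schemes indexed by $n$.*

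*Proof.* The denominator is positive because ridge regression converges exponentially under (A1)–(A4) (Pillaud-Vivien et al., 2018, Appendix D). For the left inequality, use Theorem 3 with $\gamma R^2=1/(2\sqrt\kappa)$. For the right one, use Theorem 2. ∎

## 6. Conclusion

At a fixed margin, well-tuned SGD matches the error exponent of ridge regression up to the level $\kappa^{-3/2}$, and in general it cannot go further. Several questions remain: (a) whether the logarithmic factors are necessary; (b) whether momentum or data-dependent step-sizes, which our lower bound does not cover, change the power $3/2$; (c) what the answer is when $g_*\in\mathcal H$, since our example relies on large residuals at rare points.

# Organization of the Appendix

- **A.** *Ridge regression on the example*: Proposition 1.
- **B.** *Deviation inequality*: Lemma 2 and Theorem 1.
- **C.** *Lower bound for arbitrary schemes*: Proposition 2.
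- **D.** *Lower bound for large constant step-sizes*: Proposition 3.
- **E.** *Comparison of the exponents on every problem*: Theorem 3.

## A. Ridge regression on the example

We use a classical fact due to Jacobi (see Ben-Tal and Teboulle, 1990).

**Lemma 3.** *Let $c_i\ge0$, and suppose that $\sum_ic_i(\langle u_i,\xi\rangle-t_i)^2$ has a unique minimizer $\xi\in\mathbb R^2$. Then $\xi$ is a convex combination of the intersection points of non-parallel pairs among the lines $\langle u_i,\cdot\rangle=t_i$.*

Indeed, Cramer's rule and the Cauchy–Binet formula give weights proportional to $c_ic_j\det(u_i,u_j)^2$.

For a probability measure $\nu$ on the support of $\pi$, let $w_\pm(j)=\nu(\psi_{\pm j})/\pi(\psi_{\pm j})$. Call $\nu$ *good* if the following two conditions hold.

- **(G1)** $\nu(e_0)\ge\frac12-3p$, $\nu(\tau e_1)\ge\frac12-3p$ and $\nu(\tau e_2)\ge p/2$.
- **(G2)** For each sign, each of the blocks $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$ contains at least $m/2$ indices with $w_\pm(j)\ge1/4$.

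Fix a good $\nu$. Let $g$ minimize $\int(1-\langle g,z\rangle)^2d\nu+\lambda\|g\|^2$, and write $r(z)=1-\langle g,z\rangle$. We show that $\langle g,z\rangle>0$ on the whole support of $\pi$. In this appendix, $o(1)$ refers to $\kappa\to\infty$, uniformly over good $\nu$.

**Step 1: groups 1, 2 and 5.** The vector $e_0+e_1/\tau$ has zero residual on groups 1 and 2. Its residual is at most $4$ in absolute value on the other groups, whose total mass is at most $6p$. The minimum of the objective is therefore at most $96p+\lambda(1+\tau^{-2})\le97p$. By (G1),
$$|1-g[0]|\le\tfrac16,\qquad|1-\tau g[1]|\le\tfrac16 .$$
So $\langle g,z\rangle\ge1/2$ on groups 1, 2 and 5.

**Step 2: screening.** Use $h_\pm(j)=\langle g,\psi_{\pm j}\rangle$ as coordinates on $F$. Let $T$ be the matrix defined by
$$(Th)(j)=2h(j)-h(j-1)-h(j+1),\qquad h(0):=0,\quad h(2m+1):=h(2m).$$
Its inverse has entries $\min(i,j)$. Also $T\mathbf 1=\mathbf 1_1$, where $\mathbf 1$ is the constant vector and $\mathbf 1_j$ is the indicator of $j$. By the choice of $\tau$, the penalty on $F$ equals $\frac p{4m}\sum_\pm h_\pm^\top Th_\pm$.

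Let $G_\pm=(T+\operatorname{diag}w_\pm)^{-1}$. Stationarity in $h_\pm$ reads
$$h_\pm=\mathbf 1-G_\pm\mathbf 1_1\pm\frac{16m}{p\tau}G_\pm(\phi_a\mathbf 1_m+\phi_b\mathbf 1_{2m}),\tag{3}$$
where, with $s,s'\in\{-1,1\}$,
$$\phi_a=\sum_ss\,(\nu r)(e_2+sa),\qquad\phi_b=\sum_{s,s'}s\,(\nu r)(e_0+s'e_3+sb).$$
Here $(\nu r)(z)=\nu(z)r(z)$. Since $\int r^2d\nu\le1$, we have $|\phi_a|,|\phi_b|\le1$.

Drop the sign $\pm$ for a moment. The matrix $G$ has nonnegative entries, being the inverse of a positive definite matrix with nonpositive off-diagonal entries. Also $G(i,i)\le i$, because $G\preccurlyeq T^{-1}$. For $j>i$, summing rows $j,\dots,2m$ of the equation for $G(\cdot,i)$ gives
$$G(j-1,i)-G(j,i)=\sum_{l\ge j}w(l)G(l,i)\ge w(j)G(j,i).$$
Hence $G(j,i)\le i\prod_{l=i+1}^j(1+w(l))^{-1}$. By (G2), each of $G(m,1)$, $G(2m,1)$ and $G(2m,m)$ is at most $m(4/5)^{m/2-1}\le\kappa^{-2}\le\tau^4$.

Let $A=\langle g,a\rangle$ and $B=\langle g,b\rangle$. Evaluating (3) at $m$ and $2m$ yields
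$$A=\Gamma_a\phi_a+A_0,\qquad B=\Gamma_b\phi_b+B_0,\qquad|A_0|,|B_0|\le Cm\tau^2=o(1).\tag{4}$$
Here $\Gamma_a=\frac{64m}{p\tau^2}\sum_\pm G_\pm(m,m)>0$, and $\Gamma_b$ is the same expression with $G_\pm(2m,2m)$. Because both diagonal entries in each sum are positive, (3) also gives
$$|h_\pm(m)-1|\le\tfrac\tau4|A|+o(1),\qquad|h_\pm(2m)-1|\le\tfrac\tau4|B|+o(1).\tag{5}$$

**Step 3: groups 3 and 6.** Put $\lambda'=\lambda+\tau^2\nu(\tau e_2)$ and $t=\tau\nu(\tau e_2)/\lambda'\in[\frac1{2\tau},\frac1\tau]$. Regard $A_0$ as fixed. Equation (4) and stationarity in $g[2]$ say exactly that $(g[2],A)$ minimizes the strictly convex function
$$(\xi_1,\xi_2)\mapsto\lambda'(\xi_1-t)^2+\sum_s\nu(e_2+sa)(1-\xi_1-s\xi_2)^2+(\xi_2-A_0)^2/\Gamma_a .$$
The intersection points in Lemma 3 are $(t,A_0)$, $(t,\pm(t-1))$, $(1,0)$ and $(1\pm A_0,A_0)$. All of them lie in the convex set
$$\{\xi_1-|\xi_2|\ge1-2|A_0|,\ \ |\xi_2|\le1/\tau\}.$$
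Therefore $\langle g,z\rangle\ge1-o(1)$ on group 6, and $\langle g,\tau e_2\rangle>0$. By (5), $h_\pm(m)\ge\frac34-o(1)$.

**Step 4: group 7.** Put $r_0=1-g[0]$. In the same way, $(g[3],B)$ minimizes
$$\lambda\xi_1^2+\sum_{s,s'}\nu(e_0+s'e_3+sb)(r_0-s'\xi_1-s\xi_2)^2+(\xi_2-B_0)^2/\Gamma_b .$$
The intersection points are $(0,B_0)$, $(0,\pm r_0)$, $(\pm r_0,0)$ and $(\pm r_0\pm B_0,B_0)$. So
$$|g[3]|+|B|\le|r_0|+2|B_0|\le\tfrac16+o(1).$$
Thus $\langle g,z\rangle\ge\frac23-o(1)$ on group 7, and $h_\pm(2m)=1+o(1)$.

**Step 5: group 4.** Fix a sign, and let $j$ be the largest minimizer of $h$ on $\{1,\dots,2m\}$. If $j\in\{m,2m\}$, then $h\ge1/2$ everywhere. Otherwise stationarity gives
$$2h(j)-h(j-1)-h(j+1)=w(j)(1-h(j)).$$
If $h(j)\le0$, the left side would be negative and the right side nonnegative. So $h>0$. When $\nu=\pi$, we have $w(j)=1$ and the left side is at most $h(j)$, so $h\ge1/2$.

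**Step 6: conclusion.** The measure $\pi$ is good. Steps 1–5, together with (2) for group 3, give $\langle g_\lambda,z\rangle\ge1/2$ on its support. In particular, the support is disjoint from its negative, so $y$ is a function of $x$. Thus (A1) and (A4) hold with $\delta=1$.

Now let $\nu$ be the empirical measure of $z_1,\dots,z_n$. By Hoeffding's inequality, (G1) fails with probability at most $3e^{-cn}$. If (G2) fails, then one of the four blocks has a subset $S$ with $\pi(S)\ge p/8$ and $\nu(S)<\pi(S)/4$. There are at most $2^{m+2}$ such subsets, and each of these events has probability at most $e^{-cn}$. Since $3+2^{m+2}\le\kappa^{14}$, Proposition 1 follows. ∎

## B. Deviation inequality

### B.1 Proof of Lemma 2

Write $g_k=(I-\gamma H_k)g_{k-1}+\gamma H_ku$ with $u=y_kH_k^{-1}K_{x_k}$. We have $\gamma\lambda I\preccurlyeq\gamma H_k\preccurlyeq I$. Convexity of the squared norm on each eigenspace of $H_k$ gives
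$$\|g_k\|^2\le(1-\gamma\lambda)\|g_{k-1}\|^2+\gamma\langle u,H_ku\rangle\le(1-\gamma\lambda)\|g_{k-1}\|^2+\gamma .$$
So $\|g_k\|^2\le1/\lambda$ by induction.

For the second claim, expand $\|\eta_{k-1}+\gamma(\varepsilon_k-H_k\eta_{k-1})\|^2$. Then use $\|\varepsilon-H_k\eta\|^2\le3\|\varepsilon\|^2+\frac32\|H_k\eta\|^2$ and $\gamma H_k^2\preccurlyeq H_k$. The last claim follows by telescoping, since $\|\eta_k\|^2\le4/\lambda$. ∎

### B.2 Proof of Theorem 1

We combine the summation identity of Polyak and Juditsky (1992) with an exponential supermartingale. Using the energy to absorb a martingale's own variance is an idea found in Harvey et al. (2019) and van Parys (2026).

Replacing $(K,\lambda,\gamma)$ by $(K/R^2,\lambda/R^2,\gamma R^2)$ changes neither the estimators nor $g_\lambda$ nor $V$. So assume $R=1$. Then $\gamma\le1$, $\|\varepsilon_k\|\le3\sqrt\kappa$ and $\|\eta_k\|\le2\sqrt\kappa$.

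Let $\mathcal I=\{\lfloor n/2\rfloor+1,\dots,n+1\}$ and $N=|\mathcal I|\ge n/2$. The observation with index $n+1$ serves only the analysis. Put $v=H^{-1}K_x$, so that $\|v\|\le\kappa$, and
$$\xi_k=\langle v,\varepsilon_k+(H-H_k)\eta_{k-1}\rangle .$$
The recursion gives $\eta_{k-1}(x)=\xi_k-\langle v,\eta_k-\eta_{k-1}\rangle/\gamma$. Summing over $\mathcal I$,
$$\Big|N\big(\bar g_n^{\rm tail}(x)-g_\lambda(x)\big)-\sum_{k\in\mathcal I}\xi_k\Big|\le\frac{4\kappa^{3/2}}\gamma.\tag{6}$$

Let $\mathbb E_k$ denote expectation given the first $k-1$ observations, and let $Q_k=\|\eta_{k-1}\|_H^2$. Then
$$\begin{aligned}&\mathbb E_k\xi_k=0,&&|\xi_k|\le5\kappa^{3/2},&&\mathbb E_k\xi_k^2\le2V(x)+2\kappa^2Q_k,\\&\mathbb E_kU_k\le3\gamma-\tfrac12Q_k,&&|U_k|\le43\kappa,&&\mathbb E_kU_k^2\le18\kappa Q_k+243\gamma\kappa .\end{aligned}$$
The last bound uses $\mathbb E_k\langle\eta_{k-1},\varepsilon_k\rangle^2\le\|\eta_{k-1}\|^2\le\kappa Q_k$, together with $\mathbb E\|\varepsilon_k\|^4\le9\kappa$ and $\langle\eta_{k-1},H_k\eta_{k-1}\rangle\le8\kappa$.

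Let $|\theta|\le\kappa^{-3/2}/100$ and $\beta=16\theta^2\kappa^2$. Then $\beta\kappa\le0.0016$ and $|\theta\xi_k+\beta U_k|\le1$. From $e^u\le1+u+u^2$ on $[-1,1]$,
$$\begin{aligned}\log\mathbb E_ke^{\theta\xi_k+\beta U_k}&\le4\theta^2V(x)+\beta\gamma(3+486\beta\kappa)+\beta Q_k\big(-\tfrac12+\tfrac14+36\beta\kappa\big)\\&\le64\theta^2\big(V(x)+\gamma\kappa^2\big).\end{aligned}$$
Iterate this over $k\in\mathcal I$, then use $\sum_{\mathcal I}U_k\ge-4\kappa/\gamma$ and (6). We obtain
$$\mathbb E\exp\big(\theta N(\bar g_n^{\rm tail}(x)-g_\lambda(x))\big)\le\exp\big(1/\gamma+64N\theta^2(V(x)+\gamma\kappa^2)\big).$$
Markov's inequality with $|\theta|=\min\big\{t/(128(V(x)+\gamma\kappa^2)),\ \kappa^{-3/2}/100\big\}$ finishes the proof. ∎

## C. Lower bound for arbitrary schemes

### C.1 Reduction to the mean of the iterates

Define the linear form
$$\Lambda(g)=8\tau g[1]-g[0]-g[3]=2\langle g,4\tau e_1-e_0\rangle+\tfrac12\sum_s\langle g,e_0-e_3+sb\rangle .$$
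If $\Lambda(g)\le0$, then $\mathcal R(g)\ge q/8$. Put
$$s_k=\sum_{j\le k}\gamma_j,\qquad\ell_k=\min\{s_k,1/\mu\},\qquad d_k=\min\{s_k,1/(1+\mu)\}\ge\tfrac12\min\{\ell_k,1\}.$$
For $\xi\in[0,3]$, define $\Phi_0(\xi)=0$ and $\Phi_k(\xi)=(1-\gamma_k(\xi+\mu))\Phi_{k-1}(\xi)+\gamma_k$. Then $1-(\xi+\mu)\Phi_k(\xi)=\prod_{j\le k}(1-\gamma_j(\xi+\mu))$, so, with $1/0=\infty$,
$$\tfrac12\min\{s_k,(\xi+\mu)^{-1}\}\le\Phi_k(\xi)\le\min\{s_k,(\xi+\mu)^{-1}\}.\tag{7}$$

We will construct $\mathbb Q$ of cost at most $C\tau^3$ such that $u_k=\mathbb E_{\mathbb Q}g_k$ satisfies
$$\Lambda(u_k)\le-d_k/10\qquad\text{for all }k.\tag{8}$$

This implies Proposition 2. Indeed, for every sample, $\|g_k\|\le\sqrt3\,\Phi_k(0)\le\sqrt3\,\ell_k\le4nd_k$. With $\bar d=\sum_k\alpha_kd_k$, we get $|\Lambda(\bar g)|\le8n\bar d$ and $\mathbb E_{\mathbb Q}\Lambda(\bar g)\le-\bar d/10$. Hence $\mathbb Q(\Lambda(\bar g)\le0)\ge1/(80n)$. This also holds when $\bar d=0$, since then $\bar g=0$.

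Under the laws used below, coordinates 0 and 1 have the same means as under $\mathbb P$, namely $u_k[i]=M[i]\Phi_k(\Sigma_{ii})$. Let $t_*=p/640$. By (1) and (7),
$$u_k[0]\ge\frac{d_k}5,\qquad8\tau u_k[1]\le16,\qquad8\tau u_k[1]\le8\tau^2\ell_k\le\frac{d_k}{20}\ \text{ if }q\ell_k\le t_*.\tag{9}$$

If $\mu\ge q/t_*$, take $\mathbb Q=\mathbb P$. Then $u_k[3]=0$ and $q\ell_k\le t_*$, so (8) holds.

Assume from now on that $\bar\mu:=\mu/q<1/t_*$. Put $\Delta_k=q\gamma_k\le q/3$ and $t_k=qs_k$. By (9), it suffices to obtain
$$u_k[3]\ge-d_k/20\ \text{ for all }k,\qquad u_k[3]\ge16\ \text{ whenever }t_k\ge t_*.\tag{10}$$

### C.2 The modulated law

Define the universal constants
$$\omega=4(2+1/t_*),\qquad c_1=\tfrac14\int_0^{t_*}s^2e^{-\omega s}\,ds,\qquad L=32/c_1,$$
and let $\theta=\sqrt{L\tau}$, which tends to $0$ as $\kappa\to\infty$. For $\sigma\in\{-1,1\}$, obtain $\pi_\sigma$ from $\pi$ by two changes:

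- multiply the mass of $e_2+sa$ by $1+\theta\sigma s$;
- multiply the mass of $e_0+s'e_3+sb$ by $1+\theta\sigma ss'$.

The mean of $\pi_\sigma$ is $M+\sigma\theta qa$. Its second moment is $\Sigma+\sigma\theta qD$, where
$$D=e_2a^\top+ae_2^\top+e_3b^\top+be_3^\top .$$

Let $\sigma_1$ be a uniform sign. At step $k$, draw $z_k\sim\pi_{\sigma_k}$. Then, independently, set $\sigma_{k+1}=-\sigma_k$ with probability $\omega\Delta_k/2$, and $\sigma_{k+1}=\sigma_k$ otherwise. The labels remain independent uniform signs. This defines $\mathbb Q$.

Given the earlier observations, the law of $z_k$ is a mixture of $\pi_1$ and $\pi_{-1}$. So $\mathbb Q$ has cost at most $2q\theta^2=pL\tau^3$.

### C.3 The mean dynamics

Let $v_k=\mathbb E_{\mathbb Q}[\sigma_{k+1}g_k]$. Conditioning on $(\sigma_k,g_{k-1})$ and using $\mathbb E\sigma_k=0$ gives the closed system
$$\begin{aligned}u_k&=(I-\gamma_k(\Sigma+\mu I))u_{k-1}+\gamma_kM-\theta\Delta_kDv_{k-1},\\v_k&=(1-\omega\Delta_k)\big[(I-\gamma_k(\Sigma+\mu I))v_{k-1}-\theta\Delta_k(Du_{k-1}-a)\big].\end{aligned}$$
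By induction, $v_k$ lies in the odd part of $F$ and $u_k$ is orthogonal to that part. Coordinates 0 and 1 of $u_k$ are unaffected, as claimed above.

Rescale by setting
$$X_k=\tau u_k[2],\qquad W_k=-\tau v_k/\theta,\qquad Y_k=u_k[3]/L,\qquad S=\Sigma_F/q+\bar\mu I.$$
By (1), $0\preccurlyeq S\preccurlyeq\frac\omega4I$, and the system becomes
$$\begin{aligned}X_k&=(1-(3+\bar\mu)\Delta_k)X_{k-1}+\Delta_k\big(2+\tau+\theta^2\langle a,W_{k-1}\rangle\big),\\W_k&=(1-\omega\Delta_k)\big[(I-\Delta_kS)W_{k-1}+\Delta_k\big((X_{k-1}-\tau)a+\theta^2Y_{k-1}b\big)\big],\\Y_k&=(1-(1+\bar\mu)\Delta_k)Y_{k-1}+\Delta_k\langle b,W_{k-1}\rangle .\end{aligned}\tag{11}$$
For large $\kappa$, induction gives $|X_k|,\|W_k\|,|Y_k|\le1$, and then $|Y_k|\le t_k$.

We compare (11) with the solution, started at zero, of
$$X'=-(3+\bar\mu)X+2,\qquad W'=-(\omega I+S)W+Xa,\qquad Y'=-(1+\bar\mu)Y+\langle b,W\rangle .$$
This solution and its first two derivatives are bounded by universal constants. Let $e_k^X=|X_k-X(t_k)|$, and define $e_k^W$ and $e_k^Y$ likewise. Since $\Delta_k\le\tau$ and $\theta^2=L\tau$, Taylor's formula gives
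$$\begin{aligned}e_k^X&\le(1-\Delta_k)e_{k-1}^X+C\tau\Delta_k,\\e_k^W&\le(1-\Delta_k)e_{k-1}^W+\Delta_k(e_{k-1}^X+C\tau),\\e_k^Y&\le(1-\Delta_k)e_{k-1}^Y+\Delta_k(e_{k-1}^W+C\tau).\end{aligned}$$
Solving these in order yields $|Y_k-Y(t_k)|\le C\tau$, uniformly in $k$ and in the scheme.

It remains to bound $Y(t)$ from below. The function $X$ is nonnegative and nondecreasing, so $\|W(t)\|\le X(t)/\omega$. Since $\langle a,b\rangle=\frac12$ and $\|S\|\le\omega/4$,
$$\langle b,W\rangle'\ge-\omega\langle b,W\rangle+X/4 .$$
Thus $\langle b,W\rangle$ and $Y$ are nonnegative. The damping rates $3+\bar\mu$ and $1+\bar\mu$ are at most $\omega$, and replacing them by $\omega$ can only decrease the solution of this scalar cascade. Therefore
$$Y(t)\ge\tfrac14\int_0^ts^2e^{-\omega s}\,ds .$$

If $t_k\ge t_*$, then $u_k[3]\ge L(c_1-C\tau)\ge16$. For every $k$,
$$u_k[3]\ge-L\min\{qs_k,C\tau\}\ge-\tfrac1{40}\min\{s_k,1\}\ge-d_k/20,$$
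where the last step uses $\mu\le1$. This proves (10), and hence Proposition 2. ∎

## D. Lower bound for large constant step-sizes

Let $B_k=\langle b,g_k\rangle$ and $\theta=L'\tau/\sqrt\gamma$, where the universal constant $L'$ is chosen at the end. Since $\gamma\ge\tau$, we have $\theta\le1/2$ for large $\kappa$. The constants in Steps 1 and 2 do not depend on $L'$.

Under $\mathbb Q$, we modify only group 7, as in Appendix C.2, with the sign $\sigma_k=-\operatorname{sign}B_{k-1}$. The cost is $q\theta^2\le C\tau^4/\gamma$. Conditionally on the past, $z_k$ has mean $M$, and $H_k$ has mean
$$H_{(k)}=H+\sigma_k\theta q(e_3b^\top+be_3^\top),\qquad\tfrac12H\preccurlyeq H_{(k)}\preccurlyeq2H .$$
By (2), $H_{(k)}g_\lambda=M$. So $\varepsilon_k$ is still conditionally centered, and its conditional second moment is at most $6$.

With $\mathcal I$ and $N$ as in Appendix B, write $\overline{\mathbb E}$ for $\frac1N\sum_{k\in\mathcal I}\mathbb E_{\mathbb Q}$. In this appendix, $o(1)$ refers to $n\to\infty$. The iterates stay in a fixed ball, so for every continuous function $f$,
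$$\overline{\mathbb E}[f(g_k)-f(g_{k-1})]=o(1).\tag{12}$$

**Step 1: averages.** Lemma 2 gives $\frac14\overline{\mathbb E}\|\eta_{k-1}\|_H^2\le18\gamma+o(1)$. So for large $n$,
$$\overline{\mathbb E}\|\eta_{k-1}\|_H^2\le81\gamma.\tag{13}$$
Applying (12) to the coordinates gives
$$\overline{\mathbb E}g_{k-1}[i]=g_\lambda[i]+o(1)\ \ (i=0,2),\qquad(q+\lambda)\,\overline{\mathbb E}g_{k-1}[3]=\theta q\,\overline{\mathbb E}|B_{k-1}|+o(1).\tag{14}$$
By (1), (2) and (13), $\overline{\mathbb E}\,g_{k-1}[2]^2\le C/\tau^2$. The Paley–Zygmund inequality then shows that the event $\{g_{k-1}[2]\ge1/(5\tau)\}$ has averaged probability at least a universal constant $c_0>0$.

**Step 2: the size of $B_k$.** Let $\zeta_k=\tau B_k/\sqrt\gamma$ and $\epsilon=\overline{\mathbb E}|\zeta_{k-1}|$. We show that $\epsilon$ is bounded below. With $\varphi(u)=\sqrt{1+u^2}$, write
$$\varphi(\zeta_k)-\varphi(\zeta_{k-1})=\varphi'(\zeta_{k-1})(\zeta_k-\zeta_{k-1})+r_k,\qquad r_k\ge0 .$$

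The conditional mean of $B_k-B_{k-1}$ is $-\gamma\langle b,H_{(k)}\eta_{k-1}\rangle$. Its absolute value is at most $2\gamma\|b\|_H\|\eta_{k-1}\|_H\le\gamma\tau\|\eta_{k-1}\|_H$. Since $\varphi'(u)^2\le|u|$, Cauchy–Schwarz, (12) and (13) give
$$\overline{\mathbb E}r_k\le9\gamma\tau^2\sqrt\epsilon+o(1).$$

For a lower bound, suppose that $|\zeta_{k-1}|\le1$ and $g_{k-1}[2]\ge1/(5\tau)$. By Step 1 and Markov's inequality, this event has averaged probability at least $c_0-\epsilon$. On it, $r_k\ge c\min\{(\zeta_k-\zeta_{k-1})^2,1\}$.

The two observations $e_2\pm a$ lead to values of $B_k$ that differ by $\gamma|g_{k-1}[2]-1|\ge\gamma/(6\tau)$. So one of them gives $|\zeta_k-\zeta_{k-1}|\ge\sqrt\gamma/12$, and it has conditional probability $q/2$. Hence
$$\overline{\mathbb E}r_k\ge c\gamma\tau^2(c_0-\epsilon).$$
Comparing the two bounds shows that $\epsilon\ge c_2$ for large $n$, with $c_2>0$ universal.

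**Step 3: conclusion.** Since $\lambda\le q$, (14) gives $\mathbb E_{\mathbb Q}\bar g_n^{\rm tail}[3]\ge L'c_2/2-o(1)$. Choose $L'=6/c_2$, and let $Z=\bar g_n^{\rm tail}[0]-\bar g_n^{\rm tail}[3]$. By (2) and (14), $\mathbb E_{\mathbb Q}Z\le-1$ for large $n$. By Lemma 2, $|Z|\le\sqrt{2/\lambda}$.

Therefore $\mathbb Q(Z\le0)\ge\sqrt{\lambda/2}$. On this event, one of the points $e_0-e_3\pm b$ has a nonpositive score, so the error is at least $q/8$. ∎

## E. Comparison of the exponents on every problem

Normalize $R=1$ as in Appendix B, and let
$$J=\operatorname*{ess\,inf}_x\frac{g_\lambda(x)^2}{V(x)}\in(0,\infty].$$
Recall that $\mathcal R(g)-\mathcal R^*=\mathbb E\big[|g_*(x)|\,\mathbf 1\{\operatorname{sign}g(x)\ne\operatorname{sign}g_*(x)\}\big]$. Apply Theorem 1 with $t=|g_\lambda(x)|\ge\delta/2$ and integrate over $x$. This gives
$$\mathcal E(\bar g^{\rm tail})\ge c\min\Big\{J,\ \frac{\delta}{\kappa^{3/2}},\ \frac{\delta^2}{\gamma\kappa^2}\Big\}.$$
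Theorem 3 therefore follows from the next lemma.

**Lemma 4.** *If $J<\delta\kappa^{-3/2}/32$, then $\mathcal E(\widehat g_\lambda)\le4J$.*

*Proof.* Fix $J'$ with $J<J'<\delta\kappa^{-3/2}/32$. The set of points $x_0$ at which the inequalities in (A1) and (A4) hold and $g_\lambda(x_0)^2\le J'V(x_0)$ has positive measure. Fix such a point, with $t=g_\lambda(x_0)>0$; the other sign is symmetric. Write $V=V(x_0)$ and $v=H^{-1}K_{x_0}$. Since $t\ge\delta/2$, we have $t/V\le\kappa^{-3/2}/16$.

View the noise $\varepsilon$ as a function of $(x,y)$, and set
$$f=\frac{2t}V\langle v,\varepsilon\rangle,\qquad d\nu=(1-f)\,d\rho .$$
Then $\mathbb Ef=0$ and $|f|\le3/8$, so $\nu$ is a probability measure. The law $\nu^{\otimes n}$ has cost $\chi^2=4t^2/V\le4J'$.

Let $H_\nu$ be the analogue of $H$ under $\nu$, so that $H_\nu\succcurlyeq H/2$ and $H_\nu\succcurlyeq\lambda I$. Write the population ridge solution under $\nu$ as $g_\lambda+u$. Then $H_\nu u=-\mathbb E[f\varepsilon]$, and this vector has norm at most $\chi$. Hence
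$$\mathbb E\,u(x)^2\le2\langle u,H_\nu u\rangle\le2\kappa\chi^2.$$
Since $|v(x)|\le\kappa$,
$$u(x_0)=\langle v,H_\nu u\rangle+\langle v,(H-H_\nu)u\rangle=-2t+\mathbb E[f\,v(x)u(x)]\le-2t+\sqrt2\,\kappa^{3/2}\chi^2<-t .$$
So the population solution under $\nu$ is negative at $x_0$.

By the law of large numbers for $yK_x$ and $K_x\otimes K_x$, the estimator $\widehat g_\lambda$ converges to that solution in probability under $\nu^{\otimes n}$. Lemma 1 then gives
$$\liminf_n e^{4J'n}\,\mathbb P\big(\widehat g_\lambda(x_0)<0\big)\ge1.$$
Integrating over $x_0$ and applying Fatou's lemma yields $\liminf_ne^{4J'n}\,\mathbb E[\mathcal R(\widehat g_\lambda)-\mathcal R^*]>0$. Thus $\mathcal E(\widehat g_\lambda)\le4J'$, and we let $J'$ decrease to $J$. ∎
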